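# Patterns as Types: Repeated Games with Stationary Private Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

A player in a zero-sum repeated game privately observes a finite-state stationary process. We show that the patterns of Jackson, Kalai and Smorodinsky, the conditional distributions given the tail field, are the types of this game. If the informed player knows the entire past of the process, then, with no further assumption, the game has a uniform value. It is given by Aumann and Maschler's concavification formula applied to beliefs about patterns. The tail field is the finest shift-invariant representation for which this formula holds in every game.

For players who do not know the past, we assume that the patterns are absolutely regular and learnable at long range. The uniform value then exists and is given by the same formula. Moreover, games in which the two players observe independent processes of this kind have a limit value. The assumptions cover stationary Markov chains, Kronecker systems, and arbitrary priors over stationary β-mixing processes.

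## 1 Introduction

A game of incomplete information usually begins with a list of types and a prior over them. When a player's private information is a stochastic process, no such list is given. The distribution of the process can be written as a mixture in many ways, and each mixture offers a different candidate for the player's type. This paper identifies the candidate that governs long zero-sum games.

Jackson, Kalai and Smorodinsky (1997, 1999) posed the corresponding question for a passive observer. They proposed to represent a process by its *patterns*, the distributions obtained by conditioning on the tail field. Their aim was a parameter such that watching the process is as good as being told the parameter. Repeated games with incomplete information were among their motivations, but their criteria concern forecasts. In a game two further questions arise. Is the pattern what an informed player must decide whether to reveal? And is learning it as good as knowing it, when an opponent is watching?

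**Types.** Aumann and Maschler (1995) studied a state that is drawn once and never changes. The informed player optimally releases some information at the outset and reveals nothing afterwards. The value is therefore $\operatorname{cav}u$, the concavification of the value $u$ of the game in which he reveals nothing. When the state moves, it is less clear what he should be guarding.

If the states are *independent tosses of a known coin*, he has nothing to guard. Today's state is useless to the opponent tomorrow.

If they are *tosses of a coin of unknown bias*, he may wish to use each toss while concealing the bias.

If they are read from *a wheel that turns through a fixed irrational angle each period*, then all long-run frequencies are commonly known. The initial position of the wheel is nevertheless a secret of lasting value.

In each example the lasting secret is the pattern. We prove this for every finite-state stationary process, provided that the informed player knows its past. The uniform value exists, both players have optimal strategies, and the value is $\operatorname{cav}u$ on beliefs about patterns. We also prove a converse. If a shift-invariant representation contains anything that cannot be learned, then the formula fails for it in some game.

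**Learning.** A player who starts without the past must learn his own type. Accurate forecasts do not immediately solve his problem, since an opponent can accumulate small statistical traces in his actions for an unlimited time. We therefore ask that he produce, as the data arrive, a fictitious past and a fictitious sequence of states. These must have *exactly* the right joint distribution, and the fictitious states must agree with the true ones at most dates.

When the patterns are absolutely regular, we show that this is possible if and only if they are learnable at long range. The proof shows that the process and a model with finitely many types can each be turned into the other in real time. Under these two conditions, this gives the uniform value for a player who starts without the past. It also gives the limit value when the two players observe independent processes.

**Relationship to Earlier Value Theorems.** Renault (2006) proved that the uniform value exists when the state follows a finite Markov chain, and Neyman (2008) obtained optimal strategies. Gensbittel, Oliu-Barton and Venel (2014) allow the better informed player to observe a finite state imperfectly. Lehrer and Shaiderman (2023) formulated the game for stationary processes and proved existence for ergodic Kronecker systems, such as the wheel. With private information on both sides, the limit value is due to Mertens and Zamir (1971) for fixed states, and to Gensbittel and Renault (2015) for independent finite Markov chains.

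Renault's nonrevealing strategies conceal the limiting behavior of the chain. Our definition extends his, with the tail field in that role. Our results for players who must learn include stationary Markov chains and Kronecker systems. They also include processes with no finite description, such as an arbitrary prior over β-mixing processes, and they allow such a process on each side.

## 2 An Overview

Let $K$ be a finite set and let $X=(X_t)_{t\in\mathbb Z}$ be the coordinate process on $\Omega=K^{\mathbb Z}$. Let $T$ be the shift and let $\mu$ be a $T$-invariant probability measure. Ergodicity is not assumed. Write $X_s^t=(X_s,\dots,X_t)$ and $X_{\le t}=(\dots,X_{t-1},X_t)$. We identify σ-fields that agree up to null sets. For probability measures, $\|P-Q\|=\sup_E|P(E)-Q(E)|$.

**Representations**

**Definition:** A *stationary representation* is a σ-field $\mathcal G$ of events with $T^{-1}\mathcal G=\mathcal G$. We associate with it a random variable $\theta$ that generates $\mathcal G$ and takes values in a standard Borel space $\Theta$. The law of $\theta$ is $\lambda$, and the conditional law of $X$ given $\theta$ is $\mu_\theta$. Thus $\mu=\int\mu_\theta\,d\lambda(\theta)$.

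The *tail field* is $\mathcal T=\bigcap_t\sigma(X_{\le t})$. For finite-state stationary processes it equals $\bigcap_t\sigma(X_{\ge t})$ (Rokhlin and Sinai (1961)), the field used by Jackson, Kalai and Smorodinsky. We call its components $\mu_\theta$ the *patterns* of $\mu$.

**Learning**

**Definition:** A stationary representation is *learnable* if
$$E\,\big\|\mu(X_{t+1}\in\cdot\mid X_1^t)-\mu_\theta(X_{t+1}\in\cdot\mid X_1^t)\big\|\to0 .$$

This is one-step merging in mean, rather than almost surely. Let $H$ denote Shannon entropy, and put $h=\lim_n\frac1nH(X_1^n)$ and $h(\mathcal G)=\lim_n\frac1nH(X_1^n\mid\mathcal G)$.

**Lemma 1:** *For a stationary representation the following are equivalent: it is learnable; $\mathcal G\subset\mathcal T$; $h(\mathcal G)=h$.*

This is classical entropy theory. Al-Najjar and Shmaya (2014) prove the related fact that the tail field is almost surely learned along a set of dates of density one.

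**Games**

A game consists of finite action sets $A,B$ and a payoff function $g:K\times A\times B\to[-1,1]$. At each stage $t\ge1$ the players simultaneously choose $A_t$ and $B_t$, and player 2 pays $g(X_t,A_t,B_t)$ to player 1. Both see all past actions. Player 2 sees nothing else, not even payoffs.

Player 1 is an *$m$-observer* if at stage $t$ he knows $X_{1-m}^t$. We call him a *newcomer* if $m=0$ and an *insider* if $m=\infty$. An insider knows the pattern.

Let $\gamma_n(\sigma,\tau)$ be the expected average payoff over $n$ stages under the strategies $\sigma$ and $\tau$.

**Definition:** A number $w$ is the *uniform value* if for every $\epsilon>0$ there are $\sigma^*$ and $\tau^*$ with
$$\liminf_n\inf_\tau\gamma_n(\sigma^*,\tau)\ge w-\epsilon,\qquad \limsup_n\sup_\sigma\gamma_n(\sigma,\tau^*)\le w+\epsilon .$$
Strategies satisfying these inequalities with $\epsilon=0$ are *optimal*.

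Fix a stationary representation and a belief $q\in\Delta(\Theta)$. Consider the insider's game in which $\theta$ is drawn from $q$ and told to player 1, and $X$ is drawn from $\mu_\theta$.

**Definition:** A strategy of player 1 in this game is *nonrevealing* if it ignores player 2's actions and gives $(A_t)_{t\ge1}$ the same law for $q$-a.e. $\theta$. Put
$$u(q)=\sup_{\sigma\text{ nonrevealing}}\ \liminf_n\inf_\tau\gamma_n(\sigma,\tau).$$
Let $\operatorname{cav}u(\lambda)$ be the supremum of $E[U]$ over random beliefs $q$ with mean $\lambda$ and bounded random variables $U$ with $U\le u(q)$ almost surely.

The variable $U$ serves only to avoid a measurability question. A nonrevealing strategy may reveal much about the current state, but nothing about $\theta$. When the state is constant and $\theta$ is that state, these are Aumann and Maschler's definitions.

**Our Goal**

We seek the finest representation for which the value is $\operatorname{cav}u(\lambda)$, and conditions under which a newcomer does as well as an insider. Section 3 treats the first question and Section 4 the second. All proofs are in the appendix.

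## 3 The Tail Field as a Type Space

We first describe the insider's value without reference to types.

**Definition:** A *plan* is a joint law $P$ of $X$ and a two-sided action sequence $(A_t)_{t\in\mathbb Z}$ with two properties. The process $X$ has law $\mu$, and for every $t$, $A_{\le t}$ is conditionally independent of $X$ given $X_{\le t}$. Put
$$\Phi(P)=E\Big[\min_{b\in B}E\big[g(X_0,A_0,b)\mid A_{<0}\big]\Big].$$

**Lemma 2:** *The insider's game has a uniform value $w$, equal to the maximum of $\Phi$ over stationary plans. Both players have optimal strategies. Player 1 has one that yields at least $w$ in expectation at every stage.*

Under a stationary plan the actions have patterns of their own. The next fact, also classical (see Glasner, Thouvenot and Weiss (2000)), relates them to the patterns of the states.

**Lemma 3:** *Let $(X,Y)$ be a stationary finite-state process with tail field $\Pi$. Then $X$ is conditionally independent of $\Pi$ given the tail field of $X$.*

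We apply this in both directions. The pattern of the actions carries information about the states only through $\theta$. Given the pattern of the actions, the actions carry no further information about $\theta$. So every stationary plan amounts to one initial signal about $\theta$, followed by nonrevealing play.

**Theorem 1:** *For every finite-state stationary process and every game, the insider's uniform value is*
$$w=\operatorname{cav}u(\lambda),$$
*where $u$ and $\lambda$ are those of the tail representation.*

**Example:** Let $\theta$ be uniform on $\mathbb R/\mathbb Z$ and let $\alpha$ be irrational. Set $X_t=1$ if $\theta+t\alpha\in[0,\frac12)$, and $X_t=0$ otherwise. Here $\theta$ generates the tail field. Let $\operatorname{val}(p)$ be the value of the matrix game $pg(1,\cdot,\cdot)+(1-p)g(0,\cdot,\cdot)$.

For a belief $q$, the function $f(x)=q\{\theta:\theta+x\in[0,\frac12)\}$ has bounded variation. Equidistribution gives $u(q)=\int_0^1\operatorname{val}(f(x))\,dx$. Since $f(x+\frac12)=1-f(x)$, Theorem 1 yields
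$$w=\max_{p\in[0,1]}\tfrac12\big(\operatorname{val}(p)+\operatorname{val}(1-p)\big).$$
The maximum is attained by the random belief $p\delta_y+(1-p)\delta_{y+1/2}$ with $y$ uniform. Player 1 reveals the diameter on which $\theta$ lies and gives a noisy signal of the end.

For the trivial representation the formula holds vacuously, since there is nothing to conceal. A finer representation asks player 1 to conceal more. The next theorem says how far one can go.

**Theorem 2:** *If a stationary representation is not learnable, then in some game its $\operatorname{cav}u(\lambda)$ is strictly less than the insider's value. Hence the tail field is the finest stationary representation for which the formula of Theorem 1 holds in every game. Any such representation whose components have trivial tail fields is the tail representation.*

## 4 Learning in Place of Knowing

**Regularity and Long-Range Learning**

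We use two conditions. The first says that, once the pattern is known, the past has little bearing on the distant future. The second says that a finite sample eventually conveys what the pattern says about distant dates.

**Definition:** The patterns are *absolutely regular* if, as $G\to\infty$,
$$\beta(G)=E\,\big\|\mu(X_{>G}\in\cdot\mid X_{\le0})-\mu(X_{>G}\in\cdot\mid\mathcal T)\big\|\to0. \tag{1}$$

**Definition:** The patterns are *learnable at long range* if, for every function $f$ of finitely many coordinates,
$$\lim_{m\to\infty}\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\big\|E[f\circ T^t\mid X_{1-m}^0]-E[f\circ T^t\mid\mathcal T]\big\|_{L^2}=0. \tag{2}$$

By approximation in $L^2$, (2) then holds for every bounded measurable $f$. When $\mathcal T$ is trivial, (1) is the usual β-mixing condition.

**Lemma 4:** *Both conditions hold for:*

*(a) any mixture of stationary β-mixing laws, in particular any exchangeable process;*

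*(b) any stationary finite Markov chain;*

*(c) any process for which eigenfunctions of the shift span $L^2(\mu)$, in particular any Kronecker process;*

*(d) any process obtained by applying a fixed function, date by date, to finitely many independent processes of these kinds.*

**Imitation**

An *observer* is described by initial information $\xi$ and a sequence of states $(Z_t)_{t\ge1}$. At date $t$ he knows $(\xi,Z_1^t)$. For the $m$-observer, $\xi=X_{1-m}^0$ and $Z_t=X_t$.

**Definition:** The observer $(\xi,Z)$ *imitates* $(\xi',Z')$ *with error* $\epsilon$ if, using independent randomization, he can produce $\tilde\xi$ at date $0$ and $\tilde Z_t$ at each date $t$ so that $(\tilde\xi,\tilde Z)$ has exactly the law of $(\xi',Z')$ and
$$\limsup_n\frac1n\sum_{t=1}^n\Pr(\tilde Z_t\ne Z_t)\le\epsilon .$$

Imitations can be composed, and their errors add.

**Theorem 3:** *Suppose that for every $\epsilon>0$ there is a finite $m$ such that the $m$-observer imitates the insider with error $\epsilon$. Then the patterns are learnable at long range. If the patterns are absolutely regular, the converse holds.*

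A newcomer becomes an $m$-observer by waiting for $m$ stages. This gives the following.

**Theorem 4:** *If the patterns are absolutely regular and learnable at long range, then the newcomer's game has a uniform value, equal to $\operatorname{cav}u(\lambda)$ for the tail representation.*

**Private Information on Both Sides**

The proof of Theorem 3 passes through observers of a simple kind.

**Definition:** A *finite model* consists of a block length $L$, a finite set of types $I$ with a prior $p$, a finite set $C$, laws $Q_{i,c}\in\Delta(K^L)$, and a *calendar*. The calendar is a deterministic sequence $c_0,c_1,\dots$ in $C$ in which each $c$ has a limiting frequency $f_c$. The observer is told his type $i$. Given $i$, his successive blocks of $L$ states are independent, and block $r$ has law $Q_{i,c_r}$.

Now let player 2 privately observe a second finite-state stationary process $Y$, and let the payoff be $g(X_t,Y_t,A_t,B_t)\in[-1,1]$. Write $v_n^{m,m'}$ for the value of the $n$-stage game between an $m$-observer of $X$ and an $m'$-observer of $Y$.

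**Theorem 5:** *Let $X$ and $Y$ be independent, and let each have patterns that are absolutely regular and learnable at long range. Then $\lim_n v_n^{m,m'}$ exists and is the same for all $m,m'\in\{0,1,\dots,\infty\}$.*

The proof identifies this number as a limit of Mertens–Zamir values of finite models. A uniform value need not exist here, even for constant states (Aumann and Maschler (1995)).

## 5 Additional Remarks

Jackson, Kalai and Smorodinsky suggest using their representation to assess the value of information. A player who is told his pattern knows more than a newcomer and less than an insider. Under the hypotheses of Theorem 4 or 5, that disclosure therefore adds nothing to his long-run value.

Approximating a β-mixing process by independent blocks, with few disagreements, goes back to Friedman and Ornstein (1970). Such couplings may look ahead, so a player cannot implement them. Ours are causal transports in the sense of Lassalle (2018), and are related to the real-time couplings of Émery and Schachermayer (2001). It matters that each is causal in one direction only. For couplings that are causal in both directions, the best linear bound in terms of total variation grows with the horizon (Acciaio, Hou and Pammer (2025)). The bound in Lemma 5 below does not.

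Some limits of the results should be noted. When the tail field is trivial, the formula in Theorem 1 is vacuous, and the content lies in Lemma 2. Long-range learnability is shown to be necessary for imitation, not for the existence of a value in a particular game. Absolute regularity is used only as a sufficient condition. Finally, the theorems of Renault and of Gensbittel and Renault allow any initial distribution, whereas we assume stationarity.

## Appendix: Proofs

**Proof of Lemmas 1 and 3:** Let $\mathcal G$ be a shift-invariant σ-field, possibly in a larger stationary system. By the chain rule, stationarity and martingale convergence,
$$h-h(\mathcal G)=H(X_1\mid X_{\le0})-H(X_1\mid X_{\le0},\mathcal G).$$
This vanishes exactly when $X_1$ is conditionally independent of $\mathcal G$ given $X_{\le0}$. By invariance, that is equivalent to $\Pr(F\mid X_{\le t+1})=\Pr(F\mid X_{\le t})$ for all $t$ and all $F\in\mathcal G$. Letting $t\to\pm\infty$, it is equivalent to
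$$\Pr(F\mid X)=\Pr(F\mid\mathcal T)\quad\text{for all }F\in\mathcal G. \tag{3}$$

If $\mathcal G\subset\sigma(X)$, then (3) says that $\mathcal G\subset\mathcal T$. The expectation in the definition of learnability converges to
$$E\,\|\mu(X_1\in\cdot\mid X_{\le0})-\mu(X_1\in\cdot\mid X_{\le0},\mathcal G)\|,$$
which vanishes exactly under the same conditional independence. This proves Lemma 1.

For Lemma 3, put $W=(X,Y)$ and let $h_W$ be its entropy rate. The mutual information between $X_1^n$ and $\Pi$ is at most that between $W_1^n$ and $W_{\le0}$. The latter is $H(W_1^n)-nh_W=o(n)$. So $h(\Pi)=h$, and (3) holds for $\Pi$. ∎

**Proof of Lemma 2:** In the $n$-stage game player 2 has finitely many pure strategies. The payoff vectors that player 1 can generate against them form a bounded convex set. So this game has a value $w_n$, and player 2 has an optimal strategy $\tau_n$. Put $w=\inf_nw_n$.

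*Player 2.* Under any strategies, the law of the first $s$ pairs of actions given $X$ depends only on $X_{\le s}$. An insider entering at stage $s+1$ could therefore generate these actions privately. By stationarity, if player 2 starts $\tau_n$ afresh at stage $s+1$, he pays at most $nw_n$ in expectation over the next $n$ stages.

Thus $nw_n$ is subadditive and $w_n\to w$. Playing $\tau_1,\tau_2,\tau_3,\dots$ in succession gives a strategy $\tau^*$ with $\limsup_n\sup_\sigma\gamma_n(\sigma,\tau^*)\le w$.

*Player 1.* We average over shifts. (For a related use of invariant measures in finite-state games, see Renault and Venel (2017).) A law with $X$-marginal $\mu$ is a plan if and only if
$$E\big[1\{A_s^t=a\}\,\big(\psi(X)-E_\mu[\psi\mid X_{\le t}]\big)\big]=0$$
for all $s\le t$, all words $a$ and all bounded measurable $\psi$. These conditions are linear in the law. They are also weakly closed, because a bounded function of $X$ can be approximated in $L^1(\mu)$ by functions of finitely many coordinates. So the set of plans is convex, compact and shift-invariant.

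Take a strategy that guarantees $w_n-1/n$ in the $n$-stage game. Define a pure reply recursively, so that at each stage it minimizes the expected current payoff given past actions. Extend the resulting play by a fixed action outside $\{1,\dots,n\}$. This gives a plan $P_n$ with
$$\frac1n\sum_{t=1}^nE\Big[\min_bE[g(X_t,A_t,b)\mid A_{<t}]\Big]\ge w-\frac1n .$$

Define
$$\Phi_k(P)=\sum_{a\in A^k}\min_bE_P\big[g(X_0,A_0,b)\,1\{A_{-k}^{-1}=a\}\big].$$
Each $\Phi_k$ is continuous and concave, and $\Phi_k\downarrow\Phi$ by martingale convergence. So the average of the shifts of $P_n$ by $1,\dots,n$ has $\Phi_k\ge w-1/n$ for every $k$. Any limit point $P^*$ of these averages is a stationary plan with $\Phi(P^*)\ge w$.

Now let $P$ be any stationary plan. The strategy that draws $A_t$ from $P(A_t\in\cdot\mid X_{\le t},A_1^{t-1})$ reproduces the $P$-law of $(X,A_1,A_2,\dots)$. Player 2's action at stage $t$ depends only on $A_1^{t-1}$ and independent randomization. So the expected payoff at every stage is at least $\Phi(P)$. It follows that $\Phi(P)\le w_n$ for all $n$. Hence $\Phi(P^*)=w$ is the maximum, and $P^*$ yields the required strategy. ∎

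**Proof of Theorem 1:** *Upper bound.* Suppose that player 1's forecast of $X_1^n$ at date $0$ is $\pi\in\Delta(K^n)$. His best payoff against $\tau_n$ is a maximum of finitely many linear functions of $\pi$. Call it $\Psi_n(\pi)$. With $\pi^n=\mu(X_1^n\in\cdot\mid X_{\le0})$, we have $E\,\Psi_n(\pi^n)\le w_n$.

Since $\theta$ is a function of $X_{\le0}$, the forecast $\pi^n$ is also correct under $\mu_\theta$, for all $n$ and all $\theta$ outside a $\lambda$-null set. Such a type earns at most $\psi_n(\theta)=E[\Psi_n(\pi^n)\mid\theta]$ against $\tau_n$. A random belief $q$ with mean $\lambda$ almost surely gives the null set no weight. Hence $u(q)\le\liminf_n\int\psi_n\,dq$ almost surely. Fatou's lemma gives $\operatorname{cav}u(\lambda)\le\lim_n w_n=w$.

*Lower bound.* Work under the optimal stationary plan $P^*$. Let $\zeta$ generate the tail field $\bigcap_t\sigma(A_{\le t})$ of the actions. Put $q_z=P^*(\theta\in\cdot\mid\zeta=z)$. The random belief $q_\zeta$ has mean $\lambda$.

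Both $\theta$ and $\zeta$ are measurable with respect to the tail field of the joint process. So for almost every $z$, the law $P^*(\cdot\mid\zeta=z)$ has three properties.

1. The parameter $\theta$ has law $q_z$, and given $\theta$ the process $X$ has law $\mu_\theta$. This is Lemma 3 applied to the states.
2. The action sequence is independent of $\theta$. This is Lemma 3 applied to the actions.
3. The law of $A_1^t$ given $X$ depends only on $X_{\le t}$. This holds because $P^*$ is a plan and $(\zeta,A_1^t)$ is a function of $A_{\le t}$.

This conditional law is therefore induced by a nonrevealing strategy at $q_z$.

Let $\varphi=\min_bE[g(X_0,A_0,b)\mid A_{<0}]$. Since $\zeta$ is a function of $A_{<t}$, the strategy earns at least $E[\varphi\circ T^t\mid\zeta=z]$ at stage $t$, against every $\tau$. By Birkhoff's theorem the averages of $\varphi\circ T^t$ converge almost surely, to $\bar\varphi$ say. By bounded convergence, $u(q_\zeta)\ge E[\bar\varphi\mid\zeta]$ almost surely. The right side has mean $\Phi(P^*)=w$. ∎

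**Proof of Theorem 2:** By Lemma 1, choose $\epsilon>0$ with $h(\mathcal G)+2\epsilon<h$. Let $A=K$. Let $B$ be a finite set of strictly positive distributions on $K$, such that every distribution on $K$ has relative entropy at most $\epsilon$ with respect to one of them. Such a set exists by compactness. Choose $M>0$ with $|K|e^{-M}\le\epsilon$, and put
$$g(k,a,b)=-\log b(a)-M\,1\{a\ne k\}.$$
Rescaling $g$ into $[-1,1]$ does not affect the argument. By playing $A_t=X_t$, player 1 earns at least $H(X_t\mid X_1^{t-1})\ge h$ at each stage. So $w\ge h$.

Fix a belief $q$ and a nonrevealing strategy. Player 2 can ensure that
$$E[-\log B_t(A_t)]\le H(A_t\mid A_1^{t-1})+\epsilon .$$
Let a subscript $\theta$ refer to play by type $\theta$. Since the strategy is nonrevealing, for $q$-a.e. $\theta$,
$$H(A_1^n)=H_\theta(A_1^n)\le H_\theta(X_1^n)+\sum_{t=1}^nH_\theta(A_t\mid X_t).$$
Gibbs' inequality gives
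$$H_\theta(A_t\mid X_t)-M\Pr\nolimits_\theta(A_t\ne X_t)\le\log(1+|K|e^{-M})\le\epsilon .$$
Combining these bounds,
$$u(q)\le\liminf_n\int\tfrac1nH_\theta(X_1^n)\,dq(\theta)+2\epsilon .$$
By Fatou's lemma, $\operatorname{cav}u(\lambda)\le h(\mathcal G)+2\epsilon<w$.

The second assertion now follows from Lemma 1 and Theorem 1. For the third, if $\mu_\theta(F)\in\{0,1\}$ almost surely for each tail event $F$, then $\mathcal T\subset\mathcal G$. ∎

The remaining proofs use the following notation. Write $E_m=E[\,\cdot\mid X_{1-m}^0]$, and $\bar f=E[f\mid\mathcal T]$ for bounded $f$. Stationarity and reverse martingale convergence give
$$\big\|E[f\circ T^t\mid X_{\le0}]-\bar f\circ T^t\big\|_{L^2}\to0\quad\text{as }t\to\infty. \tag{4}$$

**Proof of Lemma 4:** We use two observations. First, (2) holds if every function in $L^2(\mathcal T)$ has a precompact orbit under the shift. This follows from (4), since $E_m$ converges to the identity uniformly on compact subsets of $L^2(\mathcal T)$.

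Second, suppose that (1) holds with a shift-invariant $\mathcal G\subset\mathcal T$ in place of $\mathcal T$. Then (4) shows that $E[f\mid\mathcal G]=\bar f$ for every $f$ of finitely many coordinates. Hence $\mathcal G=\mathcal T$.

In case (a), let $\mathcal G$ be generated by the ergodic component. Then (1) holds by bounded convergence, and the shift acts trivially on $\mathcal G$. In case (b), let $\mathcal G$ be the finite field generated by the cyclic class of $X_0$.

In case (c), the distance from an eigenfunction to $L^2(\sigma(X_{\le t}))$ does not depend on $t$, and it tends to zero as $t\to\infty$. So $\mathcal T$ is the whole σ-field, $\beta\equiv0$, and all orbits are precompact.

For an independent product, let $\mathcal G$ be the product of the tail fields. The coefficients in (1) are subadditive under products, and orbits remain precompact. Finally, suppose that $X_t$ is a fixed function of $\hat X_t$, where $\hat X$ is such a product, with tail field $\hat{\mathcal T}$. Then $\mathcal T\subset\hat{\mathcal T}$, so orbits in $L^2(\mathcal T)$ are precompact. By Lemma 3, $X$ has the same conditional law given $\mathcal T$ as given $\hat{\mathcal T}$. Hence its coefficients $\beta(G)$ are at most those of $\hat X$. ∎

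The proof of Theorem 3 relies on three lemmas.

A *causal rule* reads a word in $K^L$ one letter at a time. After each letter it writes a letter, possibly at random. For $P,Q\in\Delta(K^L)$, let $d_L(P,Q)$ be the least expected fraction of letters changed by a causal rule that turns input law $P$ into output law $Q$. This is a feasible finite linear program, so an optimal rule exists and can be chosen measurably in $(P,Q)$. The function $d_L$ need not be symmetric. Composing rules shows that it satisfies the triangle inequality.

**Lemma 5:** *For any $L$ and any $P,Q\in\Delta(K^L)$, some causal rule turns $P$ into $Q$ and alters the word with probability at most $2\|P-Q\|^{1/2}$. In particular, $d_L$ is continuous.*

**Proof:** Put $\eta=\|P-Q\|^{1/2}$, which we may assume is positive. For a word $x$ of length at most $L$, let $P(x)$ and $Q(x)$ be the probabilities of beginning with $x$. Call $x$ *safe* if $(1-\eta)P(y)\le Q(y)$ for every prefix $y$ of $x$, including $x$ itself. Put $a(x)=(1-\eta)P(x)$ if $x$ is safe, and $a(x)=0$ otherwise. Put $b=Q-a\ge0$.

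The rule starts in *copy mode* with probability $1-\eta$, and otherwise in *free mode*. In copy mode it copies the new letter if the input is still safe. If not, it moves at once and permanently to free mode. In free mode, having written $x$, it writes $k$ with probability proportional to $b(xk)$.

We claim that the rule has written $x$ and is in copy mode with probability $a(x)$, and has written $x$ and is in free mode with probability $b(x)$. The first statement is immediate. For the second, use induction. The probability of writing $x$ and then choosing the next letter in free mode is
$$a(x)+b(x)-\sum_ka(xk)=\sum_kb(xk),$$
and the rule divides this probability as required. So the output has law $Q$.

The set $N$ of unsafe words of length $L$ is a disjoint union of cylinders, on each of which $Q<(1-\eta)P$. Hence $\eta P(N)\le P(N)-Q(N)\le\eta^2$. The word is altered with probability at most $\eta+P(N)\le2\eta$. Continuity follows from the triangle inequality. ∎

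Write $\kappa(X)=\mu(X_1^L\in\cdot\mid X_{\le0})$ for the insider's forecast of the next $L$ states.

**Lemma 6:** *Suppose that the patterns are absolutely regular. Draw $\theta$ from $\lambda$, and then draw $X$ and $X'$ independently from the pattern $\mu_\theta$. Then $E\,d_L(\kappa(X),\kappa(X'))\to0$ as $L\to\infty$.*

**Proof:** Let $\pi_t(X)\in\Delta(K^{\mathbb N})$ be the conditional law of $(X_{t+1},X_{t+2},\dots)$ given $X_{\le t}$. Let $\mu_\theta^+$ be the law of $X_{>0}$ under $\mu_\theta$.

*Step 1: $\pi_0(X)\ll\mu_\theta^+$ almost surely.* Regard $\theta$ as a function of $X_{\le0}$. Let $\nu$ be the law under which $X_{\le0}$ has its $\mu$-distribution and $X_{>0}$ is then drawn from $\mu_\theta^+$. The restrictions of $\mu$ and $\nu$ to $\sigma(X_{\le0},X_{>G})$ are at distance $\beta(G)$.

For $x\in K^G$ put $\rho(x)=\mu(X_1^G=x\mid\theta,X_{>G})$. This is also the $\nu$-conditional probability of $x$ given $(X_{\le0},X_{>G})$. Suppose that $\nu(N)=0$. Let $N'$ be the event that $(X_{\le0},x,X_{>G})\in N$ for some $x$ with $\rho(x)>0$. Then $\nu(N')=0$. Since $\rho(X_1^G)>0$ holds $\mu$-almost surely,
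$$\mu(N)\le\mu(N')\le\beta(G).$$
Letting $G\to\infty$ gives $\mu\ll\nu$, which proves the claim.

*Step 2: the two forecasts come close.* Fix $\delta>0$, and let $F_t$ be the event $\|\pi_t(X)-\pi_t(X')\|<\delta$. Given $\theta$, the forecasts $\pi_0(X)$ and $\pi_0(X')$ are independent and identically distributed in the separable space $L^1(\mu_\theta^+)$. Hence $\Pr(F_0\mid\theta)>0$ almost surely.

The pair $(X,X')$ is stationary, and $\theta$ is a function of either past at any date. So for bounded $f$ and $f'$,
$$E[f(X)f'(X')\mid X_{\le t},X'_{\le t}]=E[f(X)\mid X_{\le t}]\;E[f'(X')\mid X'_{\le t}]. \tag{5}$$
Letting $t\to-\infty$ shows that the tail field of the pair is $\sigma(\theta)$.

Let $F$ be the event that $F_t$ occurs for infinitely many negative $t$. It is a tail event, and by Poincaré recurrence it contains $F_0$ almost surely. So $1_F=\Pr(F\mid\theta)>0$ almost surely. By recurrence again, $S=\min\{t\ge0:F_t\text{ occurs}\}$ is finite almost surely.

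*Step 3: the rule.* Fix the two pasts, and read $X_1,X_2,\dots$ as input. Up to date $S$, draw each letter of $X'$ from its own forecast, independently of the input. By (5), this reproduces the law of the pair up to date $S$.

If $S<L$, apply Lemma 5 to the two conditional laws of the remaining letters. The output has law $\kappa(X')$. Therefore
$$E\,d_L(\kappa(X),\kappa(X'))\le E\min(S/L,1)+2\sqrt\delta .$$
Let $L\to\infty$ and then $\delta\to0$. ∎

**Lemma 7:** *Suppose that the patterns are absolutely regular and learnable at long range, and let $\epsilon>0$. Then there are a finite $m$ and a finite model such that the $m$-observer imitates the model and the model imitates the insider, each with error $\epsilon$. For two such processes, one can use the same $m$, block length and calendar.*

**Proof:** Put $D(P,Q)=d_L(P,Q)+d_L(Q,P)$. By Lemmas 5 and 6, for any large $L$ there is a finite-valued approximation $\kappa^\circ$ of $\kappa$ such that
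$$E\,D(\kappa(X),\kappa^\circ(X'))<\epsilon/2$$
for the pair in Lemma 6. Write $\kappa_r=\kappa\circ T^{rL}$ and $\kappa_r^\circ=\kappa^\circ\circ T^{rL}$.

*Replacing the pattern by a sample.* Now let $X$ and $X'$ instead share the word $X_{1-m}^0$ and be conditionally independent given it. For bounded $f$ and $f'$,
$$E[f(T^tX)f'(T^tX')]=E\big[E_m(f\circ T^t)\,E_m(f'\circ T^t)\big].$$
For the pair in Lemma 6, the corresponding expectation is $E[\bar f\,\bar f']$. By (2), the upper long-run average of the absolute difference between the two tends to zero as $m\to\infty$. Restricting $t$ to multiples of $L$ multiplies that average by at most $L$.

By the Stone–Weierstrass theorem, $D$ is a uniform limit of finite sums of products of functions of its two arguments. So for all large $m$,
$$\limsup_R\frac1R\sum_{r<R}E\,D(\kappa_r(X),\kappa_r^\circ(X'))<\epsilon/2. \tag{6}$$

*The model.* Let $I$ be the set of words in $K^m$ of positive probability, with the prior induced by $\mu$. For each $i\in I$, independently draw a path $\omega_i$ from $\mu(\cdot\mid X_{1-m}^0=i)$. Give block $r$ of type $i$ the law $\kappa_r^\circ(\omega_i)$. The calendar is $c_r=(\kappa_r^\circ(\omega_i))_{i\in I}$, which takes finitely many values.

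The joint law of the $\omega_i$ is absolutely continuous with respect to a product of copies of $\mu$. Apply Birkhoff's theorem for $T^L$, and bounded convergence. For almost every $\omega=(\omega_i)$, the calendar has limiting frequencies and the limit
$$e(\omega)=\lim_R\frac1R\sum_{r<R}\int D\big(\kappa_r(x),\kappa_r^\circ(\omega_{i(x)})\big)\,d\mu(x)$$
exists, where $i(x)=x_{1-m}^0$. By (6), $E\,e(\omega)<\epsilon/2$. Fix such an $\omega$ with $e(\omega)<\epsilon$.

With two processes, take a common $L$ and $m$, and draw both families of paths independently. The joint calendar has limiting frequencies almost surely, and with positive probability the two errors sum to less than $\epsilon$.

*The $m$-observer imitates the model.* He takes $i=X_{1-m}^0$ as his type. At date $rL$ his forecast of the next block is
$$\hat\kappa_r=\mu\big(X_{rL+1}^{rL+L}\in\cdot\mid X_{1-m}^{rL}\big).$$
With fresh randomization, he applies an optimal causal rule from $\hat\kappa_r$ to $\kappa_r^\circ(\omega_i)$. Conditional on everything he has seen or produced before this block, its output has law $\kappa_r^\circ(\omega_i)$. So the whole output has exactly the law of the model.

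Stationarity and martingale convergence give $E\|\hat\kappa_r-\kappa_r\|\to0$. Since $d_L$ is uniformly continuous, the error is at most $e(\omega)$.

*The model imitates the insider.* Type $i$ draws a past $\tilde X_{\le0}$ from $\mu(\cdot\mid X_{1-m}^0=i)$. In block $r$ he applies an optimal causal rule from $\kappa_r^\circ(\omega_i)$ to $\kappa_r(\tilde X)$. The latter depends only on what he has already written.

Given everything before this block, the input has law $\kappa_r^\circ(\omega_i)$, so the output has law $\kappa_r(\tilde X)$. By induction, $\tilde X$ has law $\mu$. Since $i=i(\tilde X)$, the error is again at most $e(\omega)$. ∎

**Proof of Theorem 3:** The converse follows by composing the two imitations in Lemma 7.

For the first assertion, suppose that the $m$-observer produces $\tilde X$, with law $\mu$ and error $\epsilon$. Then so does every observer with a longer sample. Let $f$ be a function of $X_1^l$ with $|f|\le1$. By shifting, it suffices to verify (2) for such $f$. All norms below are in $L^2$.

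The variable $\bar f(T^t\tilde X)$ is a function of $\tilde X_{\le0}$, and hence of $X_{1-m}^0$ and independent randomization. Therefore
$$E[f(T^tX)\,\bar f(T^t\tilde X)]\le\|E_m(f\circ T^t)\|\,\|\bar f\|,\qquad E[f(T^t\tilde X)\,\bar f(T^t\tilde X)]=\|\bar f\|^2 .$$
The two left sides differ by at most $2l\epsilon$ in upper long-run average.

Put $a_t=\|E_m(\bar f\circ T^t)\|\le\|\bar f\|$. By (4), $E_m(f\circ T^t)-E_m(\bar f\circ T^t)\to0$. So $\|\bar f\|(\|\bar f\|-a_t)$ has upper long-run average at most $2l\epsilon$. Moreover,
$$\|\bar f\circ T^t-E_m(\bar f\circ T^t)\|^2=\|\bar f\|^2-a_t^2\le2\|\bar f\|(\|\bar f\|-a_t).$$
Hence the inner limit in (2) is at most $2\sqrt{l\epsilon}$ for all large $m$. ∎

**Proof of Theorem 4:** Suppose that a player imitates another observer with error $\epsilon$, and applies a strategy of that observer to the imitation. Against any strategy of the opponent, the fictitious states and the actions have exactly the joint law they would have in the other observer's game. Replacing the fictitious states by the true ones changes $\gamma_n$ by at most
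$$\frac2n\sum_{t=1}^n\Pr(\tilde Z_t\ne Z_t)\le2\epsilon+o(1), \tag{7}$$
uniformly over both players' strategies.

Let the newcomer play a fixed action for $m$ stages. He then imitates the insider, as in Theorem 3, and uses the optimal strategy of Lemma 2. By (7) he guarantees $w-2\epsilon$. Player 2's optimal strategy against an insider also holds a newcomer to $w$. Now apply Theorem 1. ∎

For Theorem 5 we use the following result. It is restated as Theorem 4.1 in the arXiv version (1210.7221) of Gensbittel and Renault (2015).

**Theorem A:** [Mertens and Zamir (1971, 1977)] *Let $I$ and $J$ be finite, and let $U$ be continuous on $\Delta(I)\times\Delta(J)$. There is a unique continuous function $V=\operatorname{MZ}(U)$ such that*
$$V=\operatorname{cav}_p\min(U,V)=\operatorname{vex}_q\max(U,V).$$
*Here $\operatorname{cav}_p$ is the concave envelope in the first variable and $\operatorname{vex}_q$ is the convex envelope in the second.*

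We also need some facts about finite-horizon games between independent observers. Describe a strategy by its *realization plan*: for each sequence of the opponent's actions, the joint law of one's own states and actions. These plans form a bounded convex set in a finite-dimensional space, and the payoff is bilinear in them. So the value exists. Also, given the public history of actions, the two players' private data remain independent.

Consider two independent finite models with a common block length and calendar. Let their type sets be $I$ and $J$, with priors $p$ and $q$. In a single block with calendar entry $c$, the strategy of each type induces a *public behavior*. This is the law of his next action given his type and the public history.

Call a block strategy nonrevealing if all types have the same public behavior. This is a linear condition on the types' realization plans, and it does not involve $p$ or $q$. So the block game restricted to nonrevealing strategies has a value per stage, $U_c(p,q)$. This value is 1-Lipschitz in each variable for the $\ell^1$ norm $|\cdot|$.

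**Lemma 8:** *The $n$-stage values of the game between the two finite models converge to $V(p,q)$, where $V=\operatorname{MZ}(U)$ and $U=\sum_cf_cU_c$.*

**Proof:** We follow the scheme of Mertens and Zamir, applied to blocks as in Gensbittel and Renault.

*Step 1: one block.* Let player 1 use an optimal nonrevealing strategy at $(p,q)$, and let player 2 use any strategy $\tau$. Let $q_t$ be the posterior on $J$ after $t$ stages. We claim that the average payoff in the block is at least
$$U_c(p,q)-\sum_{t=1}^LE|q_t-q_{t-1}|. \tag{8}$$

For a public history $y$, let $\tau^j(\cdot\mid y)$ be type $j$'s public behavior. Let $\bar\tau(\cdot\mid y)$ be its average under the posterior at $y$. Define these arbitrarily where they are undetermined.

Modify $\tau$ as follows. Type $j$ draws a tentative action $b$ according to $\tau$, and accepts it with probability $\min\{1,\bar\tau(b\mid y)/\tau^j(b\mid y)\}$. If he rejects it, he draws from the normalized positive part of $\bar\tau(\cdot\mid y)-\tau^j(\cdot\mid y)$, and follows $\bar\tau$ for the rest of the block.

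Acceptance depends only on the type, the public history and the tentative action. So given $j$, $y$ and no rejection so far, the tentative action still has law $\tau^j(\cdot\mid y)$. The action played therefore has law $\bar\tau(\cdot\mid y)$, whether or not a rejection has occurred. The modified strategy is thus nonrevealing, and it concedes at least $U_c(p,q)$.

The original and modified plays can be coupled so that they agree until the first rejection. The probability of a rejection is at most
$$\tfrac12\sum_{t=1}^LE\big|\tau^j(\cdot\mid y_{t-1})-\bar\tau(\cdot\mid y_{t-1})\big|=\tfrac12\sum_{t=1}^LE|q_t-q_{t-1}|.$$
The expectations refer to the original play, and the equality is Bayes' rule. Since $|g|\le1$, (8) follows.

*Step 2: many blocks.* Fix an integer $N$. Divide the $n$ stages into $N$ groups with equally many blocks, leaving fewer than $NL$ stages over. As $n\to\infty$, the frequency of $c$ in each group tends to $f_c$.

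Fix a strategy of player 2. We construct a reply that uses type-dependent lotteries. All posteriors are conditional on past actions and the outcomes of these lotteries. At the start of group $s$, let the posteriors be $(p^s,q^s)$. By Theorem A, there is a finitely supported random belief $p^{s+1}$ with conditional mean $p^s$ and
$$E\big[\min(U,V)(p^{s+1},q^s)\mid\text{past}\big]=V(p^s,q^s). \tag{9}$$
Player 1 performs a lottery that induces this posterior. In each block of the group, he then plays an optimal nonrevealing strategy at the current posteriors. The posterior on $I$ stays at $p^{s+1}$ throughout the group.

The posteriors on $J$ form a martingale, and $V$ is convex in $q$. So (9) implies that $E\,V(p^s,q^s)$ is nondecreasing in $s$, and that
$$E\,U(p^{s+1},q^s)\ge V(p,q)\quad\text{for every }s .$$

At the start of a block, the new states are independent of the past given the types. Averaging over player 2's earlier private states therefore turns his continuation into a strategy of the block game. So (8) applies conditionally to each block. Replacing the current posterior on $J$ by $q^s$ in $U_c$ costs at most $E|q^{s+1}-q^s|$ in expectation.

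A martingale in $\Delta(J)$ has expected $\ell^1$ variation at most $\sqrt{|J|k}$ over $k$ steps, by orthogonality of increments and the Cauchy–Schwarz inequality. Apply this once to stages and once to groups. The reply earns at least
$$V(p,q)-\sqrt{|J|/N}-L\sqrt{|J|/n}-o(1),$$
uniformly over player 2's strategies.

Let $n\to\infty$ and then $N\to\infty$. The lower limit of the values is at least $V(p,q)$. Exchanging the players, and using the second equation in Theorem A, shows that the upper limit is at most $V(p,q)$. ∎

**Proof of Theorem 5:** Fix $\epsilon>0$. Lemma 7 provides finite models for $X$ and $Y$ with a common block length and calendar, and a common sample length $k$. Let $V_\epsilon$ be the limit value of the game between these models, given by Lemma 8.

Since the two processes are independent, the argument leading to (7) applies to either player. The $k$-observer of $X$ imitates its model, and the model of $Y$ imitates the insider. Hence
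$$\liminf_nv_n^{k,\infty}\ge V_\epsilon-4\epsilon .$$

A newcomer can play a fixed action for $k$ stages and then act as a $k$-observer. His opponent's continuation is a strategy of an insider in the shifted game. So $v_n^{0,\infty}\ge v_n^{k,\infty}-2k/n$.

Together with the symmetric bounds for player 2, this gives
$$V_\epsilon-4\epsilon\le\liminf_nv_n^{0,\infty}\le\limsup_nv_n^{\infty,0}\le V_\epsilon+4\epsilon .$$
For all $m$ and $m'$ we have $v_n^{0,\infty}\le v_n^{m,m'}\le v_n^{\infty,0}$. Since $\epsilon$ is arbitrary, all these sequences converge to the same limit, namely $\lim_{\epsilon\to0}V_\epsilon$. ∎
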